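\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\sgmin}{\underline{\sigma}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Convergence and Robustness of Policy Optimization for Risk-Sensitive Linear Quadratic Gaussian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the global linear convergence and the small-disturbance input-to-state stability of the dual-loop algorithm studied by Cui, Ba\c{s}ar and Jiang for risk-sensitive linear quadratic Gaussian control. For the outer loop, both properties follow from one matrix inequality. It is obtained by testing the updated controller against a weighted harmonic mean of three cost matrices, and the only control-theoretic tool required is the bounded real lemma. The constants are uniform over all initial controllers whose risk-adjusted cost matrix obeys a given bound. A two-state example shows that a bound on the cost alone would not suffice. The robustness and the uniform convergence of the inner loop are also proved, without assuming that sublevel sets are compact.
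\end{abstract}
\begin{IEEEkeywords}
Policy optimization, risk-sensitive LQG, input-to-state stability, Riccati inequality.
\end{IEEEkeywords}

\section{Introduction}

Policy optimization (PO) improves a parameterized controller by repeated updates, and it underlies many reinforcement learning methods. When the updates are computed from data, each of them carries an error. An analysis of PO should therefore bound both the rate of the exact iteration and the effect of persistent errors.

For the linear quadratic regulator (LQR), both questions are well understood. The policy iteration of \cite{Kleinman,Hewer} converges globally, gradient dominance yields linear rates \cite{Fazel,Mohammadi}, and the authors of \cite{Pang} showed that policy iteration is input-to-state stable (ISS) under small errors. The LQR cost tends to infinity at the boundary of the stabilizing set, so a decrease of the cost keeps the iterates away from that boundary.

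Risk-sensitive linear quadratic Gaussian (LQG) control \cite{Jacobson} imposes an $\mathcal{H}_\infty$ constraint on the controller \cite{Glover,Basar}, and its cost can stay finite at the boundary of the admissible set. The authors of \cite{ZHB} proved that the Gauss--Newton update nevertheless preserves the constraint, and that it converges globally at a sublinear rate and locally at a quadratic rate. Cui, Ba\c{s}ar and Jiang \cite{CBJ} strengthened this to global linear convergence and small-disturbance ISS. These two results, \cite[Theorems 1 and 4]{CBJ}, are our main subject. Related continuous-time results appear in \cite{Molu,SunJia}, and a different, single-loop method is analyzed in \cite{Lee}. The proof in \cite{CBJ} starts from the convergence theorems of \cite{ZHB}. It then uses an expansion of the Riccati operator, the implicit function theorem, a local error bound, a compactness argument to make that bound global, and a separate invariance argument for the perturbed iteration.

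\subsection{Contributions of This Paper}

We replace all of these steps by one inequality. Let $P_K$ be the cost matrix of a gain $K$, let $\hat K$ be the update of $K$ computed with an error $\Delta$, and let $\bar K$ be any admissible gain. Lemma \ref{lm:key} shows that, for small $\theta\ge0$ and $\Delta$, the gain $\hat K$ is admissible and
\[
P_{\hat K}\preceq(1-\theta)P_K+\theta P_{\bar K}+c_0\big(\theta^2\norm{P_K-P_{\bar K}}^2+\norm{\Delta}^2\big)I .
\]
Linear convergence and ISS follow by choosing the optimal gain for $\bar K$ and taking traces. No convergence result from \cite{ZHB} or \cite{CBJ} is used.

Several ingredients are borrowed. The convexity of Riccati inequalities in the variable $P^{-1}$ is classical \cite{Boyd}. It was used to obtain gradient dominance in \cite{Mohammadi,SunFazel}, and global optimality of stationary points for continuous-time mixed $\mathcal{H}_2/\mathcal{H}_\infty$ control in \cite{Pai}. Comparing a step with a point on the segment toward the optimum is a standard device in optimization \cite{Nesterov}, also under hidden convexity \cite{Fatkhullin}. Certifying an updated gain by perturbing $P_K$ into a strict solution of the Riccati inequality is the method of \cite{ZHB}. What we add is a single perturbation that certifies admissibility, the rate and the error tolerance together.

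We also settle what the constants depend on. In \cite[Theorems 1 and 4]{CBJ}, they are chosen after a cost level $h$ and an initial gain $K_1$, and are denoted by $\alpha(h)$ and $d(h)$. We prove the statements as quantified, for every admissible $K_1$, with constants that depend on $K_1$ only through one norm bound. The stronger reading, in which they depend on $h$ alone, holds whenever the sublevel set is compact, but it is false in general. The counterexample also shows that the compactness asserted in \cite[Lemma 10]{CBJ} can fail.

Finally, we prove the inner-loop results \cite[Theorems 2, 3 and 5]{CBJ}. The second of these holds on the whole sublevel set even when that set is not compact. The data-driven implementation in \cite[Section V]{CBJ} is not considered here.

\subsection{Organization of the Paper}

Section II recalls the problem and two completions of squares. Section III states the main theorem, which concerns the outer loop. Section IV treats the inner loop and the complete algorithm. Section V contains the counterexample, and Section VI concludes. The main theorem is proved in Appendices A and B, and the results of Section IV in Appendices C and D.

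\subsection{Notations}

$|\cdot|$ is the Euclidean norm, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, and $\sgmin(\cdot)$ is the least singular value. For a sequence of matrices, $\norm{\cdot}_\infty$ is the supremum of their Frobenius norms. A square matrix is stable if its spectral radius is below one. Convexity of a matrix-valued map refers to the semidefinite order $\preceq$. For an $n\times n$ matrix $Z\succeq0$, we use $\norm{Z}\le\norm{Z}_F\le\Tr(Z)\le\sqrt n\norm{Z}_F$. All constants may depend on the system matrices and on $\gamma$.

\section{Preliminaries}

\subsection{Risk-Sensitive Control}

The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad y_t=Cx_t+Eu_t,\qquad x_t\in\mathbb{R}^n .
\end{equation}
\begin{assumption}\label{ass:1}
$Q:=C^TC\succ0$, $R:=E^TE\succ0$, and $C^TE=0$.
\end{assumption}
For the controller $u_t=-Kx_t$, write $A_K:=A-BK$, $Q_K:=Q+K^TRK$, and $\mathcal{T}(K):=(C-EK)(zI-A_K)^{-1}D$. Given $\gamma>0$, the admissible set is
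\[
\W:=\{K\mid A_K\text{ is stable},\ \norm{\mathcal{T}(K)}_{\mathcal{H}_\infty}<\gamma\}.
\]
The risk-sensitive problem has the same optimal controller as the zero-sum game with stage cost $|y_t|^2-\gamma^2|w_t|^2$ \cite{Glover,Basar}. We need only the Riccati equations of this game.

\subsection{Riccati Operators}

For a symmetric matrix $P$, let $S(P):=\gamma^2I-D^TPD$. When $S(P)\succ0$, define
\[
U(P):=P+PDS(P)^{-1}D^TP,\qquad \Ric_K(P):=Q_K+A_K^TU(P)A_K,\qquad \sL_K(P):=S(P)^{-1}D^TPA_K .
\]
Completing the square in $w$ gives, for all $x$ and $w$,
\begin{equation}\label{eq:sqw}
x^TQ_Kx-\gamma^2|w|^2+(A_Kx+Dw)^TP(A_Kx+Dw)=x^T\Ric_K(P)x-\big|S(P)^{1/2}(w-\sL_K(P)x)\big|^2 .
\end{equation}
Let $A_{K,L}:=A_K+DL$ and $\Ric_{K,L}(P):=Q_K-\gamma^2L^TL+A_{K,L}^TPA_{K,L}$. With $w=Lx$, \eqref{eq:sqw} reads
\begin{equation}\label{eq:sqL}
\Ric_{K,L}(P)=\Ric_K(P)-(L-\sL_K(P))^TS(P)(L-\sL_K(P)).
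\end{equation}
If $A_{K,L}$ is stable, $P_{K,L}$ denotes the unique solution of the Lyapunov equation $P=\Ric_{K,L}(P)$.

Let $\mathcal{P}:=\{P\succ0\mid S(P)\succ0\}$. A matrix $P\succ0$ belongs to $\mathcal{P}$ exactly when $X:=P^{-1}\succ\gamma^{-2}DD^T$, and then the matrix inversion lemma gives
\begin{equation}\label{eq:U}
U(P)=(X-\gamma^{-2}DD^T)^{-1}.
\end{equation}
Thus $U(P)\succeq P$, and $U$ preserves the order on $\mathcal{P}$. Put $G:=BR^{-1}B^T-\gamma^{-2}DD^T$, so that $X+G\succeq U(P)^{-1}\succ0$. Completing the square in $K$ gives, for $P\in\mathcal{P}$,
\begin{equation}\label{eq:sqK}
\Ric_K(P)=\Ric(P)+(K-\sK(P))^T\big(R+B^TU(P)B\big)(K-\sK(P)),
\end{equation}
where, again by the matrix inversion lemma,
\begin{subequations}
\begin{align}
\sK(P)&:=(R+B^TU(P)B)^{-1}B^TU(P)A=R^{-1}B^T(X+G)^{-1}A,\label{eq:greedy}\\
\Ric(P)&:=Q+A^T(X+G)^{-1}A.\label{eq:Ric}
\end{align}
\end{subequations}

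\subsection{Admissible and Optimal Controllers}

The following classical result concerns one fixed gain; see \cite[Chapter 21]{ZDG} or \cite[Lemma 2.7]{ZHB}.

\begin{lemma}[Bounded real lemma]\label{lm:brl}
The following are equivalent:
\begin{enumerate}
\item $K\in\W$;
\item $\Ric_K(P)\prec P$ for some $P\in\mathcal{P}$;
\item there is a matrix $P_K\in\mathcal{P}$, necessarily unique, such that $\Ric_K(P_K)=P_K$ and $A_K+D\sL_K(P_K)$ is stable.
\end{enumerate}
\end{lemma}
In 2) and 3), stability of $A_K$ is automatic, because $\Ric_K(P)\succeq Q+A_K^TPA_K$. Write $U_K:=U(P_K)$ and $L_{K,*}:=\sL_K(P_K)$. Then $Q\preceq P_K\preceq U_K$, and $P_K=P_{K,L_{K,*}}$ by \eqref{eq:sqL}.

\begin{assumption}\label{ass:2}
The game Riccati equation has a stabilizing solution $P^*$. That is, there is $K^*\in\W$ such that $K^*=\sK(P^*)$ with $P^*=P_{K^*}$.
\end{assumption}
This is the setting of \cite[Section II]{CBJ}, where $\gamma$ exceeds the optimal attenuation level $\gamma_\infty$. Both assumptions are in force from now on. The sublevel sets of the cost are
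\[
\G_h:=\{K\in\W\mid\Tr(P_K-P^*)\le h\},\qquad h\ge0 .
\]

\section{Convergence and Robustness of the Outer Loop}

The outer loop with disturbances $\Delta K=\{\Delta K_i\}$ is
\begin{equation}\label{eq:outer}
\hat P_i=P_{\hat K_i},\qquad \hat K_{i+1}=\sK(\hat P_i)+\Delta K_{i+1}.
\end{equation}
The exact iteration is the case $\Delta K=0$, for which we drop the hats.

By Lemma \ref{lm:brl}, we can fix $P^\circ\in\mathcal{P}$ with $\Ric_{K^*}(P^\circ)\prec P^\circ$. For $M\ge\norm{U(P^\circ)}$, let
\[
\W_M:=\{K\in\W\mid\norm{U_K}\le M\}.
\]
Every admissible gain belongs to $\W_M$ for all large $M$. The main theorem is stated next and proved in Appendix B.

\begin{theorem}\label{thm:outer}
For each $M\ge\norm{U(P^\circ)}$, there exist $\alpha\in(0,1)$, $c>0$ and $d>0$ with the following property. If $\hat K_1\in\W_M$ and $\norm{\Delta K}_\infty\le d$, then for all $i\ge1$ we have $\hat K_i\in\W_M$, $\hat P_i\succeq P^*$, and
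\begin{align}
\Tr(\hat P_{i+1}-P^*)&\le\alpha\Tr(\hat P_i-P^*)+c\norm{\Delta K_{i+1}}_F^2,\label{eq:step}\\
\norm{\hat P_i-P^*}_F&\le\sqrt n\,\alpha^{i-1}\norm{\hat P_1-P^*}_F+\frac{c}{1-\alpha}\norm{\Delta K}_\infty^2 .\label{eq:iss}
\end{align}
\end{theorem}

Given $h$ and $K_1\in\G_h$, take $M=\max\{\norm{U_{K_1}},\norm{U(P^\circ)}\}$. With $\Delta K=0$, inequality \eqref{eq:step} is the global linear convergence of \cite[Theorem 1]{CBJ}. Inequality \eqref{eq:iss} is the small-disturbance ISS of \cite[Theorem 4]{CBJ}, with the $\mathcal{KL}$-function $\kappa_1(s,i)=\sqrt n\,\alpha^{i-1}s$ and the $\mathcal{K}$-function $\xi_1(s)=cs^2/(1-\alpha)$.

\begin{remark}\label{rem:uniform}
If $U_K$ is bounded on $\G_h$, one value of $M$ serves all of $\G_h$, and the constants depend on $h$ alone. This happens when $h\norm{D}^2<\sgmin(S(P^*))$, since then $P_K\preceq P^*+hI\in\mathcal{P}$. It also happens whenever $\G_h$ is compact. Indeed, a matrix $P$ as in statement 2) of Lemma \ref{lm:brl} serves all nearby gains as well, and it bounds their $U_K$ by $U(P)$ by Lemma \ref{lm:comp} below. Section V shows that in general the constants cannot depend on $h$ alone.
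\end{remark}

\section{Convergence and Robustness of the Inner Loop}

For a fixed $K\in\W$, the inner loop approximates $P_K$ by
\begin{equation}\label{eq:inner}
\hat L_1=0,\qquad \hat P_{K,j}=P_{K,\hat L_j},\qquad \hat L_{j+1}=\sL_K(\hat P_{K,j})+\Delta L_{j+1}.
\end{equation}
The next theorem contains \cite[Theorems 2 and 5]{CBJ}. Its proof in Appendix C follows the cost-difference argument of \cite{Fazel,CBJ}, with a shorter verification of stability.

\begin{theorem}\label{thm:inner}
For each $K\in\W$, there exist $\beta\in(0,1)$, $c'>0$ and $e>0$ such that, if $\norm{\Delta L}_\infty\le e$, then for all $j\ge1$ the matrix $A_{K,\hat L_j}$ is stable, $\hat P_{K,j}\preceq P_K$, and
\begin{align}
\Tr(P_K-\hat P_{K,j+1})&\le\beta\Tr(P_K-\hat P_{K,j})+c'\norm{\Delta L_{j+1}}_F^2,\label{eq:innerstep}\\
\norm{P_K-\hat P_{K,j}}_F&\le\sqrt n\,\beta^{j-1}\norm{P_K-\hat P_{K,1}}_F+\frac{c'}{1-\beta}\norm{\Delta L}_\infty^2.\label{eq:inneriss}
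\end{align}
\end{theorem}

Let $P_{K,j}$ denote the iterates with $\Delta L=0$. The constant $\beta$ constructed in Appendix C can approach one on $\G_h$, so uniform convergence requires another argument. It is given in Appendix D.

\begin{theorem}\label{thm:uniform}
Let $h\ge0$ and $\mu:=\big(1-\sgmin(Q)/(\Tr(P^*)+h)\big)^{1/2}$. For all $K\in\G_h$ and all integers $N\ge1$ and $j>nN$,
\begin{equation}\label{eq:uniform}
\norm{P_K-P_{K,j}}_F\le\frac{4^n(\Tr(P^*)+h)}{(1-\mu)^2N}.
\end{equation}
\end{theorem}
The bound does not involve $K$, which proves \cite[Theorem 3]{CBJ}. The dual-loop algorithm stops each inner loop after $\bar j$ steps and sets $K_{i+1}=\sK(P_{K_i,\bar j})$. We obtain the following form of \cite[Corollary 1]{CBJ}.

\begin{corollary}\label{cor:dual}
For each $M\ge\norm{U(P^\circ)}$ and $\epsilon>0$, there exist $\bar i$ and $\bar j$ such that, from every $K_1\in\W_M$, the dual-loop algorithm stays in $\W_M$ and $\norm{P_{K_{\bar i},\bar j}-P^*}_F<\epsilon$.
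\end{corollary}

\section{An Example Near the Boundary}

Let
\[
A=\begin{bmatrix}1/2&0\\0&0\end{bmatrix},\qquad B=D=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=I_2,\qquad R=12,\qquad\gamma=2 .
\]
A gain $K=[k,k_2]$ is stabilizing when $|1/2-k|<1$. The disturbance does not reach the second state, so
\[
\norm{\mathcal{T}(K)}_{\mathcal{H}_\infty}^2=\frac{1+12k^2}{(1-|1/2-k|)^2},\qquad\text{and hence}\qquad \W=\{[k,k_2]\mid 0<k<1/2\}.
\]
Assumption \ref{ass:2} holds with $K^*=[1/12,0]$ and $P^*=\diag(3/2,1)$, for which $A_{K^*}+DL_{K^*,*}=\diag(2/3,0)$. Since $\Tr(P_K)\ge12k_2^2$, the cost is unbounded on $\W$. We may therefore fix a level $h\ge5/2$ that is attained by an admissible gain, as \cite[Theorem 1]{CBJ} requires.

Start from $K_1=[k,0]$ with $0<k<1/2$. The equation $P_1=\Ric_{K_1}(P_1)$ and the condition $S(P_1)\succ0$ give
\begin{equation}\label{eq:ex}
P_1=\diag(p,1),\qquad 1+12k^2\le p<4,\qquad K_2=\sK(P_1)=\Big[\frac{p}{24-4p},\,0\Big].
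\end{equation}
All these initial gains lie in $\G_h$, because $\Tr(P_1-P^*)<5/2$. In particular, $\G_h$ is not closed.

Now let $k\uparrow1/2$. Then $p\to4$ and $K_2\to[1/2,0]$. Applying \eqref{eq:ex} to $K_2$ shows that $P_2$, like $P_1$, tends to $\diag(4,1)$. Consequently,
\[
\frac{\Tr(P_2-P^*)}{\Tr(P_1-P^*)}\longrightarrow1 ,
\]
and no rate $\alpha<1$ is valid on all of $\G_h$. Moreover, the disturbance $\Delta K_2=[1/2,0]-K_2$ tends to zero and produces $\hat K_2=[1/2,0]\notin\W$. For this gain the Riccati equation would force $\hat P_2=\diag(4,1)$ and $S(\hat P_2)=0$, so the iteration breaks down. Hence no tolerance $d>0$ is valid on all of $\G_h$ either.

The bounds in \eqref{eq:ex} also hold with $P_{K_1,\bar j}$ in place of $P_1$, since $Q_{K_1}\preceq P_{K_1,\bar j}\preceq P_1$. Repeating the argument shows that $\bar i$ in Corollary \ref{cor:dual} cannot depend on $h$ and $\epsilon$ alone.

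\section{Conclusion}

The linear convergence and the robustness of the outer loop follow from one inequality, which rests on the concavity of the Riccati inequality in $P^{-1}$ and on one strictly feasible point. The constants are governed by $\norm{U_{K_1}}$, and the cost level alone does not control them. The inner loop, in contrast, converges uniformly on every sublevel set.

\section*{Appendix A: Two Auxiliary Lemmas}

The first lemma is the standard comparison argument.

\begin{lemma}\label{lm:comp}
Let $P\in\mathcal{P}$ satisfy $\Ric_K(P)\preceq P$. Then $P_{K,L}\preceq P$ whenever $A_{K,L}$ is stable. In particular, $P_K\preceq P$ if $K\in\W$.
\end{lemma}
\begin{proof}
By \eqref{eq:sqL}, $P-P_{K,L}\succeq\Ric_{K,L}(P)-\Ric_{K,L}(P_{K,L})=A_{K,L}^T(P-P_{K,L})A_{K,L}$. Iterate this inequality and use $A_{K,L}^t\to0$. For the last claim, take $L=L_{K,*}$.
\end{proof}

By \eqref{eq:U}, the inverses of the matrices $P\in\mathcal{P}$ with $P\succeq Q$ and $\norm{U(P)}\le M$ form the convex set
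\[
\mathcal{X}_M:=\{X\mid\gamma^{-2}DD^T+M^{-1}I\preceq X\preceq Q^{-1}\}.
\]
Put $a:=\norm{Q^{-1}}$, $\ell:=M^2\norm{R^{-1}B^T}\norm{A}$, and $\Psi(X):=X\big(X^{-1}-\Ric(X^{-1})\big)X$.

\begin{lemma}\label{lm:concave}
On $\mathcal{X}_M$, the map $X\mapsto X^{-1}$ is convex and $\Psi$ is concave. If $X=P^{-1}$ and $\bar X=\bar P^{-1}$ lie in $\mathcal{X}_M$, then
\begin{equation}\label{eq:lip}
\norm{\sK(P)-\sK(\bar P)}\le\ell\norm{X-\bar X},\qquad\norm{X-\bar X}\le a^2\norm{P-\bar P}.
\end{equation}
\end{lemma}
\begin{proof}
For $Y\succ0$, the function $v^TY^{-1}v=\max_p(2p^Tv-p^TYp)$ is jointly convex in $(v,Y)$. This gives the first claim. It also gives the second, because \eqref{eq:Ric} implies
\[
x^T\Psi(X)x=x^TXx-|CXx|^2-(AXx)^T(X+G)^{-1}(AXx).
\]
For \eqref{eq:lip}, use \eqref{eq:greedy} and the identity $Y^{-1}-\bar Y^{-1}=Y^{-1}(\bar Y-Y)\bar Y^{-1}$, with $\norm{(X+G)^{-1}}\le M$ and $\norm{X}\le a$ on $\mathcal{X}_M$.
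\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:outer}}

Fix $M\ge\norm{U(P^\circ)}$. The following lemma compares one inexact update with an arbitrary gain in $\W_M$.

\begin{lemma}\label{lm:key}
There exist $c_0>0$ and $r_0>0$, depending only on $M$, with the following property. Let $K,\bar K\in\W_M$, $\theta\in[0,1]$ and $\hat K=\sK(P_K)+\Delta$, and suppose that
\[
r:=\theta^2\norm{P_K-P_{\bar K}}^2+\norm{\Delta}^2\le r_0 .
\]
Then $\hat K\in\W_M$ and
\begin{equation}\label{eq:key}
P_{\hat K}\preceq(1-\theta)P_K+\theta P_{\bar K}+c_0rI .
\end{equation}
\end{lemma}
\begin{proof}
The inverses $X_K$, $X_{\bar K}$, $X^\circ$ of $P_K$, $P_{\bar K}$, $P^\circ$ lie in $\mathcal{X}_M$. By \eqref{eq:sqK}, we have $\Psi(X_K)\succeq0$, $\Psi(X_{\bar K})\succeq0$ and $\Psi(X^\circ)\succ0$. For $s\in(0,1]$, define
\[
X:=(1-s)\big[(1-\theta)X_K+\theta X_{\bar K}\big]+sX^\circ\in\mathcal{X}_M,\qquad P:=X^{-1}.
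\]
We show that $\Ric_{\hat K}(P)\prec P$ for suitable $s$.

Concavity gives $\Psi(X)\succeq s\Psi(X^\circ)$. Since $P\succeq Q$, it follows that
\begin{equation}\label{eq:gain}
P-\Ric(P)=P\Psi(X)P\succeq c_1sI,\qquad c_1:=\sgmin(\Psi(X^\circ))/a^2>0 .
\end{equation}
Next, $X-X_K=(1-s)\theta(X_{\bar K}-X_K)+s(X^\circ-X_K)$ and $\norm{X^\circ-X_K}\le a$. Hence \eqref{eq:lip} gives
\[
\norm{\hat K-\sK(P)}\le\norm{\Delta}+\ell a^2\theta\norm{P_K-P_{\bar K}}+\ell as .
\]
By \eqref{eq:sqK} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:loss}
\Ric_{\hat K}(P)-\Ric(P)\preceq c_2(r+s^2)I,\qquad c_2:=c_1+(\norm{R}+M\norm{B}^2)(1+\ell^2a^4+\ell^2a^2).
\end{equation}

Set $s_0:=c_1/(2c_2)\le1/2$ and $r_0:=s_0^2/2$. The interval $(r/s_0,s_0]$ is then nonempty. For every $s$ in it, \eqref{eq:gain} and \eqref{eq:loss} yield
\[
P-\Ric_{\hat K}(P)\succeq c_2(2s_0s-s^2-r)I\succeq c_2(s_0s-r)I\succ0 .
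\]
Therefore $\hat K\in\W$ by Lemma \ref{lm:brl}, and $P_{\hat K}\preceq P$ by Lemma \ref{lm:comp}. Thus $U_{\hat K}\preceq U(P)\preceq MI$, that is, $\hat K\in\W_M$. Finally, convexity of the inverse and $P^\circ\preceq MI$ give
\[
P_{\hat K}\preceq P\preceq(1-\theta)P_K+\theta P_{\bar K}+sMI .
\]
Letting $s\downarrow r/s_0$ proves \eqref{eq:key} with $c_0:=M/s_0$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:outer}.} Lemma \ref{lm:comp} gives $P^*\preceq P^\circ$, so $K^*\in\W_M$. For any $K\in\W_M$, apply Lemma \ref{lm:key} to the pair $(K^*,K)$ with $\Delta=0$ and small $\theta>0$. The update of $K^*$ is $K^*$, so
\[
0\preceq\theta(P_K-P^*)+c_0\theta^2\norm{P_K-P^*}^2I .
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $P_K\succeq P^*$. Hence $0\preceq P_K-P^*\preceq MI$, and $\norm{P_K-P^*}^2$ is at most both $M^2$ and $M\Tr(P_K-P^*)$.

Now fix $\theta\in(0,1]$ with $\theta^2M^2\le r_0/2$ and $nc_0M\theta\le1/2$, and let $d:=\sqrt{r_0/2}$. If $\hat K_i\in\W_M$, Lemma \ref{lm:key} applies to the pair $(\hat K_i,K^*)$ with $\Delta=\Delta K_{i+1}$. It gives $\hat K_{i+1}\in\W_M$ and, on taking traces,
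\[
\Tr(\hat P_{i+1}-P^*)\le(1-\theta+nc_0M\theta^2)\Tr(\hat P_i-P^*)+nc_0\norm{\Delta K_{i+1}}_F^2 .
\]
By induction, \eqref{eq:step} holds for all $i$ with $\alpha:=1-\theta/2$ and $c:=nc_0$. Iterating \eqref{eq:step} gives \eqref{eq:iss}.\hfill$\square$

\begin{remark}
Take $\Delta=0$ in Lemma \ref{lm:key}. The choice $\theta=0$ recovers the monotonicity $P_{i+1}\preceq P_i$ proved in \cite{ZHB}. The choice $\theta=1$, $\bar K=K^*$ recovers the local quadratic rate $\norm{P_{i+1}-P^*}\le c_0\norm{P_i-P^*}^2$.
\end{remark}

\section*{Appendix C: Proof of Theorem \ref{thm:inner}}

By Lemmas \ref{lm:brl} and \ref{lm:comp}, there are $\bar P\in\mathcal{P}$ and $\delta>0$ with $\Ric_K(\bar P)\preceq\bar P-\delta I$ and $P_K\preceq\bar P$. Let $A_*:=A_K+DL_{K,*}$ and
\[
b:=1+\Big\|\sum_{t\ge0}A_*^t(A_*^T)^t\Big\|,\quad\sigma:=\gamma^2+\norm{D}^2\Tr(P_K),\quad\beta:=1-\frac1b,\quad c':=\frac{2\sigma\Tr(\bar P)}{\delta},\quad e:=\Big(\frac{\Tr(P_K)}{bc'}\Big)^{1/2}.
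\]
We show by induction that $A_{K,\hat L_j}$ is stable and that $v_j:=\Tr(P_K-\hat P_{K,j})\le\Tr(P_K)$. This holds for $j=1$, because $A_K$ is stable and $\hat P_{K,1}\succeq Q_K$.

Assume it for $j$, and write $P:=\hat P_{K,j}$. Lemma \ref{lm:comp} gives $P\preceq P_K$. Together with $v_j\le\Tr(P_K)$, this shows that $0\prec S(P)\preceq\sigma I$, and that $Z:=\bar P-P$ satisfies $Z\succeq0$ and $\Tr(Z)\le\Tr(\bar P)$. Put
\[
V:=\Ric_K(P)-P,\qquad L:=\hat L_{j+1},\qquad F:=A_{K,L},\qquad\eta:=\sigma\norm{\Delta L_{j+1}}_F^2\le\delta/2 .
\]
By \eqref{eq:sqL}, $V\succeq0$ and $\Ric_{K,L}(P)-P\succeq V-\eta I$. Consequently,
\[
Z-F^TZF=\big[\bar P-\Ric_{K,L}(\bar P)\big]+\big[\Ric_{K,L}(P)-P\big]\succeq(\delta/2)I .
\]
Telescoping gives $\sum_{t\ge0}(F^T)^tF^t\preceq2Z/\delta$. Hence $F$ is stable, and
\begin{equation}\label{eq:incr}
\hat P_{K,j+1}-P=\sum_{t\ge0}(F^T)^t\big[\Ric_{K,L}(P)-P\big]F^t\succeq V-\frac{2\eta}{\delta}Z .
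\end{equation}
On the other hand, \eqref{eq:sqL} gives $\Ric_{K,L_{K,*}}(P)\preceq P+V$, so $P_K-P\preceq A_*^T(P_K-P)A_*+V$. Iterating and taking traces yields $v_j\le b\Tr(V)$. The trace of \eqref{eq:incr} now gives \eqref{eq:innerstep}. In particular, $v_{j+1}\le\beta\Tr(P_K)+c'e^2=\Tr(P_K)$, which completes the induction. Iterating \eqref{eq:innerstep} gives \eqref{eq:inneriss}.\hfill$\square$

\section*{Appendix D: Proofs of Theorem \ref{thm:uniform} and Corollary \ref{cor:dual}}

The idea is to replace the worst-case disturbance by one of finite duration, at a small loss. It is close in spirit to null controllability with vanishing energy \cite{Priola}.

\textbf{Proof of Theorem \ref{thm:uniform}.} Write $L_*:=L_{K,*}$, $A_*:=A_K+DL_*$, $S:=S(P_K)$ and $J:=nN$. With $\eta=0$, \eqref{eq:incr} gives $P_{K,j+1}\succeq\Ric_K(P_{K,j})\succeq P_{K,j}$. It therefore suffices to treat $j=J+1$.

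Let $x_{t+1}=A_Kx_t+Dw_t$ with $w_t=0$ for $t\ge J$, and let $g_t:=x_t^TQ_Kx_t-\gamma^2|w_t|^2$. By \eqref{eq:sqw},
\[
g_t+x_{t+1}^TP_{K,J-t}\,x_{t+1}\le x_t^TP_{K,J-t+1}\,x_t,\qquad0\le t<J .
\]
Since $\sum_{t\ge J}g_t=x_J^TP_{K,1}x_J$, we obtain $\sum_{t\ge0}g_t\le x_0^TP_{K,J+1}x_0$. Summing \eqref{eq:sqw} with $P=P_K$ and using $x_t\to0$ evaluates the same series exactly. Comparing the two results gives
\begin{equation}\label{eq:regret}
x_0^T(P_K-P_{K,J+1})x_0\le\sum_{t\ge0}\big|S^{1/2}(w_t-L_*x_t)\big|^2 .
\end{equation}

We now choose $w$, identifying a sequence with its generating function $w(z)=\sum_tw_tz^t$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_*$, and set
\[
f_i(z):=1-\frac1N\sum_{k=1}^N(\lambda_iz)^k,\qquad f:=\prod_{i=1}^nf_i,\qquad w(z):=f(z)L_*(I-zA_*)^{-1}x_0 .
\]
Each $f_i$ is $1-\lambda_iz$ times a polynomial of degree at most $N-1$. Thus $f$ is a real polynomial divisible by $\det(I-zA_*)$. By Cramer's rule, $w$ is a polynomial of degree at most $n(N-1)+n-1<J$, as required. The corresponding state is
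\[
x(z)=f(z)(I-zA_*)^{-1}x_0+(1-f(z))(I-zA_K)^{-1}x_0 ,
\]
since this function satisfies $(I-zA_K)x(z)=x_0+zDw(z)$. Therefore,
\begin{equation}\label{eq:conv}
w(z)-L_*x(z)=(f(z)-1)L_*(I-zA_K)^{-1}x_0 .
\end{equation}

It remains to bound the two factors in \eqref{eq:conv}. Let $\norm{\cdot}_2$ denote the $\ell_2$ norm of the coefficients. Since $|\lambda_i|<1$, we have $\norm{f_i-1}_2\le N^{-1/2}$, and $|f_i|\le2$ on the unit circle. The identity $f-1=\sum_i(f_i-1)\prod_{l<i}f_l$ and Parseval's theorem give $\norm{f-1}_2\le2^nN^{-1/2}$.

Next, \eqref{eq:sqL} with $L=0$ reads $P_K=Q_K+A_K^TP_KA_K+L_*^TSL_*$. Hence $L_*^TSL_*\preceq P_K$ and $A_K^TP_KA_K\preceq P_K-Q\preceq\mu^2P_K$, so that
\[
\sum_{t\ge0}\big|S^{1/2}L_*A_K^tx_0\big|\le\frac{(x_0^TP_Kx_0)^{1/2}}{1-\mu}.
\]
By Young's convolution inequality, \eqref{eq:regret} and \eqref{eq:conv} yield
\[
0\preceq P_K-P_{K,J+1}\preceq\frac{4^n}{(1-\mu)^2N}P_K .
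\]
Taking traces proves \eqref{eq:uniform}.\hfill$\square$

\textbf{Proof of Corollary \ref{cor:dual}.} Let $\delta>0$. Since $\W_M\subset\G_{nM}$, Theorem \ref{thm:uniform} provides $\bar j$ such that $\norm{P_K-P_{K,\bar j}}_F\le\delta$ for all $K\in\W_M$. As $Q\preceq P_{K,\bar j}\preceq P_K$, the inverses of both matrices lie in $\mathcal{X}_M$. Thus \eqref{eq:lip} gives
\[
\norm{\sK(P_{K,\bar j})-\sK(P_K)}_F\le\delta':=\sqrt n\,\ell a^2\delta .
\]
If $\delta'\le d$, it follows by induction that the dual-loop algorithm is an instance of \eqref{eq:outer} that stays in $\W_M$, with $\norm{\Delta K}_\infty\le\delta'$. By \eqref{eq:iss},
\[
\norm{P_{K_{\bar i},\bar j}-P^*}_F\le\delta+nM\alpha^{\bar i-1}+\frac{c\,(\delta')^2}{1-\alpha}.
\]
The right-hand side is below $\epsilon$ when $\delta$ is small and $\bar i$ is large.\hfill$\square$

\end{document}
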